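# A short convergence proof for the DC proximal point algorithm on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the theorem of Souza and Oliveira that the cluster points of the proximal point algorithm for $f=g-h$ on a Hadamard manifold are critical. Here $g$ is proper, convex and lower semicontinuous, $h$ is real-valued and convex, $f$ is bounded below, and the proximal parameters lie in a compact subset of $(0,\infty)$. The proof passes to the limit in two inequalities between function values. It needs neither a sufficient decrease estimate, nor vanishing steps, nor limits of subgradients. It also covers both inexact versions of the theorem: summable subgradient errors, and relative errors with tolerance at most one.

**Keywords** DC functions · proximal point algorithm · Hadamard manifolds · inexact methods

**Mathematics Subject Classification (2020)** 90C26 · 90C48 · 65K05

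## 1 Introduction

The proximal point algorithm goes back to Martinet [1] and to Rockafellar [2], who allowed errors in the subproblems. Ferreira and Oliveira [3] carried it over to convex functions on Hadamard manifolds. In another direction, Sun, Sampaio and Candido [4] adapted it to the Euclidean case of the problem

$$\min_{x\in M} f(x)=g(x)-h(x), \tag{1}$$

whose objective is a difference of convex (DC) functions.

Souza and Oliveira [5] combined these two lines of work in an algorithm for (1) on a Hadamard manifold $M$. Their main result says that, when $f$ is bounded below, each cluster point $x$ of a bounded sequence of iterates satisfies $\partial g(x)\cap\partial h(x)\neq\emptyset$. They state it for an exact method [5, Theorem 4] and for two inexact ones [5, Theorems 5 and 6]. Related algorithms appear in [6]–[8]. Amaral et al. [9] treat a more general composite problem, with exact steps and monotone parameters, and do not assume bounded iterates.

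The shortest earlier proofs known to us, those of [5] and [9, Sect. 3], have four stages:

1. bound $f(x^k)-f(x^{k+1})$ below by a multiple of $d^2(x^k,x^{k+1})$;
2. sum these bounds to get $d(x^k,x^{k+1})\to0$;
3. deduce that a convergent subsequence and its shift have the same limit;
4. pass to the limit in subgradients attached to these two moving points.

The proof below omits all four stages. We add the proximal term to both $g$ and $h$, which does not change $f$. The current iterate minimizes one of the resulting functions, and the next iterate minimizes the other. Convergence of $f(x^k)$ then forces a cluster point to minimize both limiting functions, so it is critical. As in the earlier proofs, a local bound on $\partial h$ supplies compactness. Only textbook facts are quoted, and they are stated in Sects. 2 and 3.

The shorter argument also reaches further. For relative errors, the algorithm of [5] requires $\eta c_k<1$ for each $k$, while the proof there uses $\sup_k\eta c_k<1$. Under the first condition the steps need not tend to zero (Example 1). Our proof gives the theorem as stated, and even allows $\eta c_k\le1$.

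The ingredients have precedents. Adding one quadratic to both components is standard in DC programming [10]. In $\mathbb R^n$, Themelis, Hermans and Patrinos [11, Lemmas 3 and 4] describe critical points as common proximal points of $g$ and $h$. They also place the difference of the Moreau envelopes between two values of $f$, and our inequality (10) is a weak Riemannian form of that estimate. Similar majorants for general costs occur in [12], [13]. Showing that a cluster point minimizes a limiting majorant is the usual argument for majorization-minimization methods [14]. Relative error criteria for proximal methods were developed by Solodov and Svaiter [15]. Our contribution is to assemble these ideas into one short proof of the three theorems of [5], using a cancellation that absorbs the relative error.

Sects. 2 and 3 collect what is needed from geometry and convexity. The exact method is treated in Sect. 4 and the inexact ones in Sect. 5. Sect. 6 contains two examples and the case of constrained maximization.

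## 2 Basic Concepts

Throughout, $M$ is a finite-dimensional *Hadamard manifold*: a complete, simply connected Riemannian manifold with nonpositive sectional curvature. Its distance is denoted by $d$. We take the following facts from [16].

Closed bounded subsets of $M$ are compact. Each map $\exp_p:T_pM\to M$ is a diffeomorphism, and $d(p,z)=\|\exp_p^{-1}z\|$. For $y\in M$ and $\lambda>0$, the function

$$q_{y,\lambda}(z):=\frac{1}{2\lambda}d^2(z,y)$$

is smooth, with $\operatorname{grad}q_{y,\lambda}(p)=-\lambda^{-1}\exp_p^{-1}y$. Finally, the law of cosines holds as an inequality [16, Proposition 4.5, p. 223]:

$$d^2(z,y)\ge d^2(p,y)-2\langle\exp_p^{-1}y,\exp_p^{-1}z\rangle+d^2(p,z).$$

For $q=q_{y,\lambda}$, division by $2\lambda$ turns this into

$$q(z)\ge q(p)+\langle\operatorname{grad}q(p),\exp_p^{-1}z\rangle+\frac{1}{2\lambda}d^2(p,z),\qquad\forall p,z\in M. \tag{2}$$

## 3 Convexity on Hadamard Manifolds

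A function $\varphi:M\to\mathbb R\cup\{+\infty\}$ is *convex* if it is convex along every geodesic, and *proper* if it is finite somewhere. Real-valued convex functions on $M$ are continuous [17, Chap. 3].

For $\epsilon\ge0$, we write $v\in\partial_\epsilon\varphi(p)$ if $\varphi(p)$ is finite, $v\in T_pM$, and

$$\varphi(z)\ge\varphi(p)+\langle v,\exp_p^{-1}z\rangle-\epsilon,\qquad\forall z\in M. \tag{3}$$

The *subdifferential* is $\partial\varphi:=\partial_0\varphi$. If $q=q_{y,\lambda}$ and $e-\operatorname{grad}q(p)\in\partial_\epsilon\varphi(p)$, then the sum of (2) and (3) reads

$$(\varphi+q)(z)\ge(\varphi+q)(p)+\langle e,\exp_p^{-1}z\rangle+\frac{1}{2\lambda}d^2(p,z)-\epsilon,\qquad\forall z\in M. \tag{4}$$

The next two facts are standard, and we include their proofs.

**Proposition 1** *Let $\varphi$ be proper and convex, and let $q=q_{y,\lambda}$. A point $p$ minimizes $\varphi+q$ if and only if $-\operatorname{grad}q(p)\in\partial\varphi(p)$.*

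*Proof* Sufficiency is (4) with $e=0$ and $\epsilon=0$. Conversely, let $p$ be a minimizer, so that $\varphi(p)$ is finite. For $z\in M$, $\gamma(t)=\exp_p(t\exp_p^{-1}z)$ and $0<t\le1$, minimality and convexity give

$$q(p)-q(\gamma(t))\le\varphi(\gamma(t))-\varphi(p)\le t\,(\varphi(z)-\varphi(p)).$$

Divide by $t$ and let $t\to0$. □

**Proposition 2** *Let $h:M\to\mathbb R$ be convex and $w^k\in\partial_{\epsilon_k}h(x^k)$. If $\{x^k\}$ and $\{\epsilon_k\}$ are bounded, so is $\{w^k\}$.*

*Proof* If $w^k\ne0$, then (3) at $z^k=\exp_{x^k}(w^k/\|w^k\|)$ gives $\|w^k\|\le h(z^k)-h(x^k)+\epsilon_k$. All the points $x^k,z^k$ lie in one compact set, on which the continuous function $h$ is bounded. □

## 4 Proximal Point Algorithm

The following assumptions are in force in this section and the next:

- $g:M\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous (lsc);
- $h:M\to\mathbb R$ is convex, and $f=g-h$ is bounded below;
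- $0<b\le c_k\le c<\infty$ for all $k$.

This is the setting of [5], with $g$ allowed to take the value $+\infty$, as the application in [5, Sect. 6.2] requires. Since $h$ is continuous, $f$ is lsc. A point $x$ is *critical* if $\partial g(x)\cap\partial h(x)\ne\emptyset$.

**Algorithm (DCPPA)** [5]

Step 1: Pick $x^0\in M$ and put $k=0$.

Step 2: Choose

$$w^k\in\partial h(x^k),\qquad y^k:=\exp_{x^k}(c_kw^k). \tag{5}$$

Step 3: Take

$$x^{k+1}\in\arg\min_{z\in M}\Big\{g(z)+\frac1{2c_k}d^2(z,y^k)\Big\}, \tag{6}$$

increase $k$ by one, and go to Step 2.

These steps can always be carried out [3], [17], although the proof below does not use this. In [5] the method stops when $x^{k+1}=x^k$. We regard such a run as repeating its last iteration forever, so that its final point is a cluster point.

Put

$$q_k:=q_{y^k,c_k},\qquad G_k:=g+q_k,\qquad H_k:=h+q_k. \tag{7}$$

By construction,

$$f=G_k-H_k\qquad\text{and}\qquad-\operatorname{grad}q_k(x^k)=w^k. \tag{8}$$

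**Theorem 1** *Under the assumptions above, let $\{x^k\}$ be generated by DCPPA. Then $\{f(x^k)\}$ is nonincreasing and convergent, and all cluster points of $\{x^k\}$ are critical.*

*Proof* By (5), (8) and Proposition 1, $x^k$ minimizes $H_k$. By (6), $x^{k+1}$ minimizes $G_k$. Hence, for all $z\in M$,

$$H_k(x^k)\le H_k(z), \tag{9}$$

$$f(x^{k+1})=G_k(x^{k+1})-H_k(x^{k+1})\le G_k(z)-H_k(x^k). \tag{10}$$

Taking $z=x^k$ in (10) gives $f(x^{k+1})\le f(x^k)$. The values $f(x^k)$ are finite for $k\geq 1$ and bounded below, so they converge to some $\ell\in\mathbb R$.

Let $x^{k_j}\to x$. Since $f$ is lsc, $f(x)\le\ell$. By Proposition 2, the distances $d(x^{k_j},y^{k_j})=c_{k_j}\|w^{k_j}\|$ are bounded, so we may assume that $y^{k_j}\to y$ and $c_{k_j}\to\lambda\in[b,c]$. Put $q=q_{y,\lambda}$, $G=g+q$ and $H=h+q$. Fix $z$ and let $k=k_j\to\infty$ in (9) and (10). By continuity of $h$ and $d$,

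$$H(x)\le H(z),\qquad G(x)-H(x)=f(x)\le\ell\le G(z)-H(x). \tag{11}$$

Thus $x$ minimizes both $H$ and $G$, and Proposition 1 gives $-\operatorname{grad}q(x)\in\partial g(x)\cap\partial h(x)$. □

Theorem 1 contains [5, Theorem 4]. Boundedness of $\{x^k\}$, which is assumed there, serves only to guarantee that a cluster point exists.

*Remark 1* The proof did not use the last term of (2), so convexity of the squared distance was enough. Keeping that term recovers the descent estimate of [5]. Indeed, Proposition 1 and (4) give

$$f(x^k)-f(x^{k+1})=\big[G_k(x^k)-G_k(x^{k+1})\big]+\big[H_k(x^{k+1})-H_k(x^k)\big]\ge\frac1{c_k}d^2(x^k,x^{k+1}).$$

## 5 Inexact Version

The following scheme permits both kinds of error considered in [5] at once.

**Algorithm (IDCPPA)**

Step 1: Pick $x^0\in M$ and numbers $\epsilon_k\ge0$, and put $k=0$.

Step 2: Choose

$$w^k\in\partial_{\epsilon_k}h(x^k),\qquad y^k:=\exp_{x^k}(c_kw^k). \tag{12}$$

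Step 3: Find $x^{k+1}\in M$ and $e^{k+1}\in T_{x^{k+1}}M$ with

$$e^{k+1}+\frac1{c_k}\exp^{-1}_{x^{k+1}}y^k\in\partial_{\epsilon_k}g(x^{k+1}),\qquad c_k\|e^{k+1}\|\le d(x^k,x^{k+1}), \tag{13}$$

increase $k$ by one, and go to Step 2.

Algorithm IDCPPA-1 of [5] is the case $e^{k+1}=0$. Algorithm IDCPPA-2 of [5] has $\epsilon_k=0$ and $\|e^{k+1}\|\le\eta\,d(x^k,x^{k+1})$ with $\eta c_k\in[0,1)$, so it also satisfies (13). The next result therefore contains [5, Theorems 5 and 6].

**Theorem 2** *Under the assumptions of Sect. 4, let $\{x^k\}$ be an infinite sequence generated by IDCPPA with $\sum_k\epsilon_k<\infty$. Then $\{f(x^k)\}$ converges, and all cluster points of $\{x^k\}$ are critical.*

*Proof* Keep the notation (7), so that (8) still holds. Applying (4) to $h$ at $x^k$, with $e=0$, gives

$$H_k(z)\ge H_k(x^k)+\frac1{2c_k}d^2(x^k,z)-\epsilon_k,\qquad\forall z\in M. \tag{14}$$

Next apply (4) to $g$ at $x^{k+1}$, with $e=e^{k+1}$. Since $\langle e,u\rangle+\frac1{2c_k}\|u\|^2\ge-\frac{c_k}2\|e\|^2$ for every vector $u$, the error bound in (13) yields

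$$G_k(z)\ge G_k(x^{k+1})-\frac1{2c_k}d^2(x^k,x^{k+1})-\epsilon_k,\qquad\forall z\in M. \tag{15}$$

Add (14), taken at the point $x^{k+1}$, to (15). The squared distances cancel, leaving

$$f(x^{k+1})\le G_k(z)-H_k(x^k)+2\epsilon_k,\qquad\forall z\in M. \tag{16}$$

With $z=x^k$, this shows that $f(x^k)+2\sum_{i\ge k}\epsilon_i$ is nonincreasing. It is finite for $k\ge1$ and bounded below, so $f(x^k)$ converges to some $\ell\in\mathbb R$.

Let $x^{k_j}\to x$. As before, $f(x)\le\ell$, and Proposition 2 lets us assume that $y^{k_j}\to y$ and $c_{k_j}\to\lambda\in[b,c]$. Define $q$, $G$ and $H$ as in Theorem 1. Since $\epsilon_k\to0$, inequalities (14) and (16) give (11) in the limit. So $x$ minimizes both $G$ and $H$, and it is critical by Proposition 1. □

## 6 Examples and application

Nothing in this section is needed for the proofs above.

### 6.1 Examples

*Example 1 (the steps need not tend to zero).* Let $M=\mathbb R^2$, $g(s,t)=t^2/2$, $h=0$ and $\eta=1$. Put $x^k=((-1)^k,2^{-k})$ and $\tau_k=2^{-k-1}$. Then $y^k=x^k$, and the error in (13), with $\epsilon_k=0$, is

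$$e^{k+1}=(0,\tau_k)-\frac1{c_k}\big(2(-1)^k,\tau_k\big).$$

For $c_k=1$ its norm is $2$, which is less than $d(x^k,x^{k+1})=(4+\tau_k^2)^{1/2}$. By continuity, $\|e^{k+1}\|\le d(x^k,x^{k+1})$ also holds for some $c_k\in[1/2,1)$.

With these parameters, $\{x^k\}$ is a bounded run of IDCPPA-2 in which every step is longer than $2$. Hence [5, Theorem 6], as stated, cannot be proved by showing that $d(x^k,x^{k+1})\to0$. The two cluster points $(\pm1,0)$ are critical, as Theorem 2 asserts.

*Example 2 (finiteness of $h$ cannot simply be dropped).* On $M=\mathbb R$, let

$$g(x)=x-2\sqrt x,\qquad h(x)=\max\{x-2,0\}-2\sqrt x\qquad(x\ge0),$$

and let $g=h=f=+\infty$ for $x<0$. Both $g$ and $h$ are proper, convex and lsc. We have $f(x)=\min\{x,2\}$ for $x\ge0$, and the critical set is $[2,\infty)$.

Run DCPPA from $x^0=1$. If $x^k\in(0,1]$, then $G_k'(x^k)=g'(x^k)-h'(x^k)=1$ and $G_k'(0+)=-\infty$, so $0<x^{k+1}<x^k$. The iterates therefore converge to a point of $[0,1)$, which is not critical.

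### 6.2 Application to constrained maximization

Let $C\subset M$ be nonempty, closed and convex, and let $h:M\to\mathbb R$ be convex and bounded above on $C$. Following [5, Sect. 6.2], take $g=0$ on $C$ and $g=+\infty$ elsewhere, so that (1) amounts to maximizing $h$ over $C$. In DCPPA, $x^{k+1}$ is then the point of $C$ nearest to $\exp_{x^k}(c_kw^k)$. For $c_k\in[b,c]$, Theorem 1 shows that each cluster point $x$ lies in $C$ and admits $w\in\partial h(x)$ with

$$\langle w,\exp_x^{-1}z\rangle\le0,\qquad\forall z\in C.$$
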